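# On root-$n$ estimation of covariance functions from designed samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the covariance function of a stationary process on $\mathbb R^d$, under integrated squared error, from $n$ observations at sites chosen freely in advance. The process has a known finite range of dependence, and the $L^4$ norms of its increments are bounded by a modulus $\phi$ with $t^{-1/4}\phi(t)$ nonincreasing. We find the necessary and sufficient condition on $\phi$ for the minimax risk to have the parametric order $n^{-1}$. A suitable logarithmic modulus is enough, in every dimension. For Gaussian processes observed with normal errors the condition is Fernique's, so the parametric rate is attainable over the class exactly when all its members have continuous versions. For general processes the condition is Dini's. When there are no errors, the same conditions apply to $\phi^2$. Our estimator is explicit and positive semidefinite. For logarithmic moduli, regular and uniform random designs cannot bring the risk below $n^{-2/3-o(1)}$.

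*Key words and phrases.* Covariance, Fernique's condition, minimax risk, positive semidefinite, sampling design, variogram.

## 1. Introduction

Parametric covariance models are used in spatial statistics partly in the belief that little can be learned accurately without them. Hall, Fisher and Hoffmann (1994) challenged that belief. They observed a stationary process at $n$ times spread, regularly or at random, over a range of size $\lambda$. They showed that a kernel estimator of a twice differentiable covariance $\rho$ then has mean squared error of order $\lambda^{-1}$, as one would expect in a parametric model.

Their analysis also exposes a conflict. Sites must be far apart to carry independent information, yet close together if their differences are to fill the range of lags. They therefore take $\lambda$ of smaller order than $n$, and the error falls short of the $n^{-1}$ that well placed observations deliver in a parametric model. We ask when some design removes this conflict, so that the whole function $\rho$ can be estimated at the same rate as a single parameter.

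Kernel estimators for randomly sampled processes were also studied by Masry (1983) and Hall and Patil (1994). Positive semidefinite fits were proposed by Shapiro and Botha (1991) and Wang and Ghosh (2023), among others; Bilchouris and Olenko (2024) give a survey. In that work the design is given. Work on choosing the design, such as Bogaert and Russo (1999) and Zimmerman (2006), mostly concerns parametric models.

The closest work to ours in spirit is that of Eldar, Li, Musco and Musco (2020). They count the entries that must be read from independent Gaussian vectors to estimate a Toeplitz covariance matrix in operator norm. Without a rank condition the count grows at least linearly with the dimension, and they list continuous analogues as an open direction. We know of no earlier necessary and sufficient condition for the rate $n^{-1}$ under free design.

Our answer takes the form of an integral test. Suppose that $X$ is stationary with a known finite range of dependence, and that its increments over distance $t$ have $L^4$ norm at most $\phi(t)$, where $\phi$ satisfies the regularity condition (2.1). Let the observations carry normal errors of standard deviation $\tau\ge0$, and put

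$$
J_1=\int_0^1\frac{\phi(t)\{\phi(t)+\tau\}}{t\{\log(e/t)\}^{1/2}}\,dt,
\qquad
J_2=\int_0^1\frac{\phi(t)\{\phi(t)+\tau\}}{t}\,dt. \tag{1.1}
$$

Minimize the worst mean integrated squared error over all nonsequential designs and all estimators. For Gaussian processes the result is of order $J_1^2/n$ when $J_1<\infty$, and of larger order than $n^{-1}$ when $J_1=\infty$. For general processes the same holds with $J_2$. Thus $\rho$ needs no derivatives and no Hölder exponent, and the dimension affects only constants. When $\tau>0$, finiteness of $J_1$ is the classical condition for continuity of Gaussian sample paths.

The reason is that positive semidefiniteness is itself a strong restriction. It makes the Fourier coefficients $f_j$ of $\rho$ nonnegative and summable. Suppose we spend the sample on $n/k$ independent clusters of $k$ random sites each. In the Gaussian case the off-diagonal products then estimate $f_j$ with variance of order at most $(k/n)(f_j+k^{-1})^2$. No single $k$ suits every $j$. But $k\approx1/f_j$ gives $f_j/n$, and these quantities sum to order $n^{-1}$. We therefore use clusters of many sizes, and let the data decide which size serves which frequency. The integrals (1.1) measure the cost of sharing the sample among the sizes.

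Several ingredients come from elsewhere. Sampling at nested spacings goes back to Youden and Mehlich (1937). Barron (1993) showed how an integrable Fourier transform leads to rates free of the dimension. Large Fourier coefficients are located by sampling in Gilbert, Guha, Indyk, Muthukrishnan and Strauss (2002). Our estimator for non-Gaussian processes uses the multilevel principle of Heinrich (1998) and Giles (2008). The final correction of the spectrum is that of Hall, Fisher and Hoffmann.

Section 2 defines the design and the estimator. Section 3 states and discusses the theorems, and Section 4 proves them.

## 2. The design and the estimator

We write $|t|$ for the maximum norm on $\mathbb R^d$, $t^{(1)}$ for the first coordinate of $t$, and $\mathbf e$ for the first unit vector. The Fourier transform of $g$ is $g^\dagger(\theta)=\int g(t)e^{i\theta\cdot t}dt$, and $\|\xi\|_4=(E\xi^4)^{1/4}$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d$.

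Let $\phi:(0,1]\to(0,\infty)$ be such that

$$
\phi\text{ is nondecreasing},\qquad \phi(0+)=0,\qquad t^{-1/4}\phi(t)\text{ is nonincreasing}. \tag{2.1}
$$

Let $\mathcal C_2(\phi)$ be the class of measurable, strictly stationary real processes $X$ on $\mathbb R^d$, with arbitrary mean $\mu$, that satisfy the following.

(A) The restrictions of $X$ to any two sets more than distance 2 apart are independent.

(B) $\|X(0)-\mu\|_4\le\phi(1)$, and $\|X(t)-X(0)\|_4\le\phi(|t|)$ for $0<|t|\le1$.

The number 2 only fixes the unit of length. Let $\mathcal C_1(\phi)$ consist of the Gaussian members of $\mathcal C_2(\phi)$. The index $\kappa\in\{1,2\}$ will distinguish the two cases.

We observe $Y_a=X(t_a)+\tau\varepsilon_a$, $1\le a\le n$, where the $\varepsilon_a$ are independent standard normal variables, independent of $X$. A *design* is any choice of $t_1,\dots,t_n$, possibly random, that is independent of $X$ and the errors.

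For $m\ge0$ put

$$
h_m=2^{1-2^m},\qquad \sigma_m=\phi(h_m),\qquad s_m=\sigma_m+\tau,\qquad
S_\kappa=\sum_{m\ge0}2^{m\kappa/2}\sigma_ms_m .
$$

The integral of $t^{-1}\{\log(e/t)\}^{\kappa/2-1}$ over $(h_{m+1},h_m)$ is of exact order $2^{m\kappa/2}$. Since $\phi$ is monotone and $\sigma_0\le2^{1/4}\sigma_1$, it follows that

$$
cJ_\kappa\le S_\kappa\le CJ_\kappa. \tag{2.2}
$$

For the rest of this section assume $J_\kappa<\infty$.

*Blocks.* Let $Q=[0,4)^d$. A block is a translate of $Q\cup(Q+8\mathbf e)$ by an element of $16\mathbb Z^d$. In coordinates local to the block, define

$$
V(t)=2^{-1/2}\{X(t)-X(t+8\mathbf e)\}\,1_Q(t),\qquad t\in[0,8)^d,
$$

and extend $V$ periodically. The mean $\mu$ cancels, and different blocks give independent copies of $V$. For $j\in\mathbb Z^d$ put

$$
e_j(t)=e^{i\pi j\cdot t/4},\qquad V_j=8^{-d}\int_{[0,8)^d}V\bar e_j,\qquad f_j=E|V_j|^2 .
$$

Computing the expected circular autocorrelation of $V$ gives

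$$
\sum_jf_je_j(t)=\Lambda(t)\rho(t)\quad(|t|\le4),\qquad
\Lambda(t)=8^{-d}\prod_{r=1}^d(4-|t^{(r)}|). \tag{2.3}
$$

We estimate the $f_j$ separately in the bands

$$
B_0=\{j:|j|<8\},\qquad B_m=\{j:4/h_m\le|j|<4/h_{m+1}\}\quad(m\ge1).
$$

*Probes.* To make a probe for band $m\ge1$ in a given block, draw $U$ uniformly from $[0,8)^d$ and, independently, $H$ uniformly from $[-h_m,h_m]^d$. Let $Z$ be $V(U)-V(U+H)$, computed with observations in place of values of $X$. For $m=0$ use $V(U)$ alone. A probe costs at most four observations.

Given $V$, the probes in a block are independent and identically distributed, and

$$
W_j:=E\{Z\bar e_j(U)\mid V\}=a_jV_j,\qquad j\in B_m .
$$

Here $a_j=1$ if $m=0$, and $a_j=1-Ee_j(H)$ otherwise. In the latter case $|Ee_j(H)|\le4/(\pi|j|h_m)<1/2$. So $a_j\ge1/2$ always, and it suffices to estimate $g_j=E|W_j|^2=a_j^2f_j$.

From a group of $k\ge2$ probes in one block we form

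$$
A_j=\frac1k\sum_aZ_a\bar e_j(U_a),\qquad
T_j=\frac1{k(k-1)}\sum_{a\ne a'}Z_aZ_{a'}e_j(U_a-U_{a'}).
$$

Given $V$, these are unbiased for $W_j$ and $|W_j|^2$, respectively.

Band $m$ is allowed $N=n2^{m\kappa/2}\sigma_ms_m/(4S_\kappa)$ probes. Suppressing the dependence on $m$, put

$$
L=\lceil\log_2\#B_m\rceil,\qquad b=\lceil s_m^2/\sigma_m^2\rceil,\qquad x=N/(14bL^\kappa).
$$

If $x<1$, as happens for all but finitely many $m$, make no probes and set $\widehat g_j=0$ on $B_m$. Otherwise put

$$
\ell=\min(L,\lfloor\log_2x\rfloor),\qquad N_l=\lfloor2^{-l}x\rfloor,\qquad k_l=2^{l+1}bL\qquad(0\le l\le\ell),
$$

and use one of the following two schemes. All blocks used are distinct. Ties are broken by a fixed rule, and "the $2^l$ largest" means all of $B_m$ if $\#B_m\le2^l$.

*The scheme for $\kappa=1$.* Take five pilot blocks with $k_\ell$ probes each. Let $\tilde g_j$ be the sum of the five values of $|A_j|^2$, and let $\mathcal S\subseteq B_m$ index the $2^\ell$ largest $\tilde g_j$. With $0/0=0$, put

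$$
p_j=\max\Big(\tilde g_j\Big/\sum_{j'\in\mathcal S}\tilde g_{j'},\ 2^{-\ell}\Big).
$$

For each $l\le\ell$ take $N_l$ further blocks, said to be of level $l$, with $2^{l+1}b$ probes each. For $j\in\mathcal S$, let $\widehat g_j$ be the average of $T_j$ over the blocks of the level $l$ for which $2^{-l}\le p_j<2^{1-l}$. For $j\notin\mathcal S$, set $\widehat g_j=0$. This uses at most $10bLx+2b(L+1)x\le N$ probes.

*The scheme for $\kappa=2$.* Now the large coefficients may change from block to block, so each block makes its own selection. For each $l\le\ell$ take $N_l$ blocks of level $l$. Such a block receives disjoint groups of $k_0,\dots,k_l$ probes, and a final group of $k_l$ probes from which $T_j$ is computed.

Within the block, let $\mathcal S_r\subseteq B_m$ index the $2^r$ largest $|A_j|$ in group $r$, and put $\mathcal F_l=\mathcal S_l\setminus\bigcup_{r<l}\mathcal S_r$. Average $T_j1(j\in\mathcal F_l)$ over the blocks of level $l$, and sum these averages over $l$ to obtain $\widehat g_j$. This uses at most $\sum_l3k_lN_l\le6bL(L+1)x\le N$ probes.

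*The estimator.* Let $\chi(t)=\prod_r\min\{1,(3-|t^{(r)}|)_+\}$. Define

$$
\widehat\rho(t)=\frac{\chi(t)}{\Lambda(t)}\sum_ja_j^{-2}\widehat g_j\cos(\pi j\cdot t/4)\quad(|t|\le3),
\qquad \widehat\rho(t)=0\quad(|t|>3).
$$

The function $\chi/\Lambda$ is a product of compactly supported Lipschitz functions of one variable, so $\widehat\rho^\dagger$ is integrable. Our estimator $\widetilde\rho$ is the inverse Fourier transform of $\max(\widehat\rho^\dagger,0)$. It is a continuous, positive semidefinite function.

The design uses at most $n$ observations, and it fits in a cube of volume $Cn$. All sites, including those of the pilot, are fixed before any data are seen.

## 3. Asymptotic theory

Define the minimax risk

$$
R_{n,\kappa}=\inf\ \sup_{X\in\mathcal C_\kappa(\phi)}E\int_{\mathbb R^d}(\check\rho-\rho)^2,
$$

where the infimum is over all designs of size $n$ and all estimators $\check\rho$.

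**THEOREM 3.1.** *Assume (2.1), and let $\tau\ge0$ and $\kappa\in\{1,2\}$. If $J_\kappa<\infty$, then for every $n\ge1$ the design and estimator of Section 2 satisfy*

$$
\sup_{X\in\mathcal C_\kappa(\phi)}E\int_{\mathbb R^d}(\widetilde\rho-\rho)^2\le CJ_\kappa^2/n .
$$

**THEOREM 3.2.** *Assume (2.1), and let $\tau\ge0$ and $\kappa\in\{1,2\}$. Whether or not $J_\kappa$ is finite,*

$$
\liminf_{n\to\infty}nR_{n,\kappa}\ge cJ_\kappa^2 .
$$

*Consequently $R_{n,\kappa}=O(n^{-1})$ if and only if $J_\kappa<\infty$.*

**COROLLARY 3.1.** *Assume (2.1), and let $\tau>0$. Then $R_{n,1}=O(n^{-1})$ if and only if every process in the Gaussian class $\mathcal C_1(\phi)$ has a version with continuous sample paths.*

REMARK 3.1. For $a>0$, the modulus $\phi(t)=\{\log(e^{4a}/t)\}^{-a}$ satisfies (2.1). The parametric rate is then attainable in exactly the following cases.

| | $\tau=0$ | $\tau>0$ |
|---|---|---|
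| Gaussian processes | $a>1/4$ | $a>1/2$ |
| General processes | $a>1/2$ | $a>1$ |

Hall, Fisher and Hoffmann (1994, Remark 3.8) suggested that much greater accuracy should be possible for Gaussian processes. In our setting the gain is precisely the factor $\{\log(e/t)\}^{-1/2}$ in (1.1).

REMARK 3.2. Neither the smoothness nor the scale of $X$ need be known. The proof of Theorem 3.1 requires only that the errors be independent and identically distributed, with mean 0 and fourth moment at most $3\tau^4$. Also, $\widetilde\rho$ is homogeneous of degree 2 in the data.

Consider the single procedure with $\kappa=2$, $\tau=1$ and the modulus of Remark 3.1 with $a=2$. By rescaling, it has risk $O(n^{-1})$ for every measurable stationary process satisfying (A) and $\|X(t)-X(0)\|_4=O\{\log^{-2}(1/|t|)\}$, provided the process and the errors have finite fourth moments. This covers every Hölder exponent, however small.

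REMARK 3.3. For Gaussian processes, condition (A) can be dropped if the error is integrated only over $|t|\le2$. Suppose that (B) holds, that $J_1<\infty$, and that $|\rho(t)|\le\omega(|t|)$ for a known $\omega\downarrow0$. Long memory is allowed.

Place all the cubes, two for each block, at mutual distance at least $\Delta$. Add to the data independent normal errors whose standard deviation $\tau'$ is the least $\sigma_m$ among the sampled bands; this changes only the constants in Section 4.1. Given the sites, the covariance matrix of the data is at least $\tau'^2I$. It lies within $n\omega(\Delta)$, in Frobenius norm, of the matrix for independent cubes. For large $\Delta$ the two laws are therefore within $1/n$ in total variation. Truncating $\widehat\rho$ at $\pm\phi(1)^2$, and noting that $\phi(1)^2\le CJ_1$, we obtain risk at most $CJ_1^2/n$.

REMARK 3.4. Integrated error cannot be replaced by uniform error for such rough classes. Let $d=1$ and $h=1/(8n^2)$, and let $\eta$ be Gaussian with covariance $c\phi(h)^2(1-|t|/h)_+$. For $u\in[\frac12,1]$, both $\eta(t)$ and $2^{-1/2}\{\eta(t)+\eta(t+u)\}$ belong to $\mathcal C_1(\phi)$. Their covariances differ by $\frac12c\phi(h)^2$ at $u$, and agree except within $h$ of $\pm u$.

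A design has at most $n^2$ lags. So for some $u$, with probability at least $\frac12$, none of them distinguishes the two processes. The minimax uniform error is thus at least of order $\phi(n^{-2})^2$.

The last theorem shows that designs of the kind studied by Hall, Fisher and Hoffmann lose a power of $n$ on these classes, whatever estimator is used.

**THEOREM 3.3.** *Assume (2.1), let $\tau\ge0$, and suppose that $t^{-\delta}\phi(t)\to\infty$ as $t\downarrow0$, for each $\delta>0$. Let $t_a=\lambda U_a$, where $\lambda=\lambda(n)>0$ is arbitrary. Suppose that the $U_a$ either are independent with a fixed bounded density on $[0,1]^d$, or form a regular cubic grid filling that cube. Then for each $\delta>0$ and all large $n$, every estimator $\check\rho$ satisfies*

$$
\sup_{X\in\mathcal C_1(\phi)}E\int(\check\rho-\rho)^2\ge n^{-2/3-\delta}.
$$

## 4. Proofs

### 4.1. Proof of Theorem 3.1

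Fix a band $m$, and write $\sigma=\sigma_m$ and $s=s_m$. In Steps (i)–(iii), $j$ ranges over $B_m$. We shall prove that

$$
E\sum_j(\widehat g_j-g_j)^2\le C\sigma^4/x. \tag{4.1}
$$

*Step (i): Moments.* Let $Z^0$ be a probe without its measurement errors. For $m\ge1$, exactly one of $U$ and $U+H$ lies in $Q$, modulo 8, with probability at most $Ch_m$. Hence, by (B) and (2.1),

$$
E(Z^0)^4\le C\{\sigma^4+h_m\phi(1)^4\}\le C\sigma^4 .
$$

The same bound is immediate for $m=0$. Put $M=\sum_j|W_j|^2$ and $\Omega=E(Z^2\mid V)$. Bessel's inequality gives $M\le E\{(Z^0)^2\mid V\}$, and so

$$
EM^2\le C\sigma^4,\qquad \sum_jg_j\le C\sigma^2,\qquad E\Omega^2\le EZ^4\le Cs^4\le Cb^2\sigma^4. \tag{4.2}
$$

In particular (4.1) holds if $x<1$. Assume from now on that $x\ge1$, so that $N_l\ge2^{-l-1}x$.

Expand each $Z_a\bar e_j(U_a)$ about its conditional mean $W_j$. Then $T_j$ is the sum of $|W_j|^2$, a linear term and a degenerate quadratic term. Given $V$, the last two have second moments at most $4|W_j|^2\Omega/k$ and $2\Omega^2/\{k(k-1)\}$. Therefore

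$$
E(T_j^2\mid V)\le C(|W_j|^4+\Omega^2/k^2). \tag{4.3}
$$

Next consider one block with groups of sizes $k_0,\dots,k_\ell$. Write $A_{lj}$ for the value of $A_j$ in group $l$, and put $D=\max_{l,j}k_l|A_{lj}-W_j|^2$. Let $\Omega_l$ be the average of $Z^2$ in group $l$.

Symmetrize the sums by independent random signs, conditionally on $V$. Given the probes, the real and imaginary parts of each symmetrized sum, divided by $k_l^{1/2}$, are sub-Gaussian with variance parameter at most $\Omega_l$. There are at most $(L+1)2^L$ sums. The maximal inequality for sub-Gaussian variables gives $ED^2\le CL^2E\max_l\Omega_l^2$. Moreover,

$$
E\max_l\Omega_l^2\le2E\Omega^2+2\sum_lE(\Omega_l-\Omega)^2\le2EZ^4\Big(1+\sum_lk_l^{-1}\Big).
$$

With (4.2), this yields

$$
E\{D/(bL)\}^2\le C\sigma^4. \tag{4.4}
$$

*Step (ii): The case $\kappa=1$.* Here $W_j$ is centred Gaussian, so $E|W_j|^4\le3g_j^2$. Condition on the pilot. If $j\in\mathcal S$ is assigned to level $l$, then $\widehat g_j$ is unbiased. By (4.2) and (4.3), its variance is at most

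$$
C2^lx^{-1}(g_j^2+4^{-l}\sigma^4)\le Cx^{-1}(g_j^2/p_j+\sigma^4p_j).
$$

If some $j\notin\mathcal S$, then $\ell<L$, whence $2^\ell>x/2$. For such $j$ we have $p_j=2^{-\ell}$, and the squared error is $g_j^2\le2g_j^2/(xp_j)$. Since $\sum_{j\in\mathcal S}p_j\le2$,

$$
E\sum_j(\widehat g_j-g_j)^2\le Cx^{-1}\Big\{\sigma^4+\sum_jg_j^2E(p_j^{-1})\Big\}. \tag{4.5}
$$

Let $P_j$ be the sum of $|W_j|^2$ over the five pilot blocks, and let $\xi$ be the sum over these blocks of $\max_j|A_j-W_j|^2$. Then $P_j\le2\tilde g_j+2\xi$ and $\tilde g_j\le2P_j+2\xi$. By the definition of $p_j$,

$$
P_j\le2p_j\Big(\sum_{j'\in\mathcal S}\tilde g_{j'}+2^\ell\xi\Big)\le p_jG,
\qquad G=4\sum_{j'}P_{j'}+6\cdot2^\ell\xi .
$$

By (4.2) and (4.4), $EG^2\le C\sigma^4$.

Suppose $g_j>0$. The real or the imaginary part of $W_j$ has variance at least $g_j/2$. So $P_j$ is at least $g_j/2$ times a $\chi^2_5$ variable, and $EP_j^{-2}\le4/(3g_j^2)$. By the Cauchy–Schwarz inequality,

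$$
g_j^2E(p_j^{-1})\le g_j^2E(G/P_j)\le C\sigma^2g_j .
$$

Summing over $j$ and using (4.2) and (4.5) proves (4.1).

*Step (iii): The case $\kappa=2$.* To compute expectations we may define all of $\mathcal S_0,\dots,\mathcal S_\ell$ on one block. If $j\notin\mathcal S_l$, then $\mathcal S_l$ has $2^l$ elements. One of them, say $j'$, has $|W_{j'}|^2\le2^{-l}M$. Since $|A_{lj}|\le|A_{lj'}|$, we have $|W_j|\le|W_{j'}|+2(D/k_l)^{1/2}$. Thus

$$
|W_j|^2\le2^{-l}G'\quad(j\notin\mathcal S_l),\qquad G'=2M+4D/(bL). \tag{4.6}
$$

By (4.2) and (4.4), $E(G'M)\le C\sigma^4$.

The sets $\mathcal F_l$ are disjoint, and their union contains $\mathcal S_\ell$. Given $V$, they are independent of the final groups. Hence $E\widehat g_j=E\{|W_j|^21(j\in\bigcup_l\mathcal F_l)\}$, and

$$
\sum_j(E\widehat g_j-g_j)^2\le E\sum_{j\notin\mathcal S_\ell}|W_j|^4 .
$$

This vanishes if $\ell=L$. Otherwise, by (4.6), it is at most $2^{-\ell}E(G'M)\le C\sigma^4/x$.

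For $j\in\mathcal F_l$ we have $|W_j|^2\le2^{1-l}G'$. This follows from (4.6) when $l\ge1$, and from $M\le G'$ when $l=0$. Using (4.3) and $\#\mathcal F_l\le2^l$, we obtain

$$
\begin{aligned}
\sum_j\operatorname{var}\widehat g_j
&\le\frac Cx\sum_{l\le\ell}2^lE\sum_{j\in\mathcal F_l}\big(|W_j|^4+\Omega^2/k_l^2\big)\\
&\le\frac Cx\Big\{E(G'M)+\frac{(L+1)E\Omega^2}{b^2L^2}\Big\}\le\frac{C\sigma^4}{x}.
\end{aligned}
$$

This proves (4.1).

*Step (iv): Summation over bands.* We have $L\le C2^m$ and $b\le2s^2/\sigma^2$. The right-hand side of (4.1) is therefore at most

$$
C2^{m\kappa}\sigma_m^2s_m^2/N\le Cn^{-1}S_\kappa\,2^{m\kappa/2}\sigma_ms_m .
$$

The sum over $m$ is at most $CS_\kappa^2/n$. Now $\chi\rho=\rho$, the function $\chi/\Lambda$ is bounded, and $a_j\ge1/2$. So (2.3) and Parseval's identity give $E\int(\widehat\rho-\rho)^2\le CS_\kappa^2/n$.

Since $\rho^\dagger\ge0$, we have $|\widetilde\rho^\dagger-\rho^\dagger|\le|\widehat\rho^\dagger-\rho^\dagger|$ everywhere. Plancherel's identity and (2.2) complete the proof. □

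### 4.2. Proof of Theorem 3.2

We construct a parametric subfamily in which different octaves of frequency call for different local densities of sites. A given part of the design can then serve only a bounded number of octaves efficiently.

*Step (i): The subfamily.* Call a set $\mathcal M$ of positive integers *sparse* if each interval $(2^{k-1},2^k]$, $k\in\mathbb Z$, contains $\sigma_m$ for at most one $m\in\mathcal M$. For each interval containing some $\sigma_m$ with $m\ge1$, select the largest such $m$. This gives a sparse set $\mathcal M^*$. Since $2^{m\kappa/2}$ grows geometrically and $\sigma_0\le2^{1/4}\sigma_1$,

$$
\sum_{m\in\mathcal M^*}2^{m\kappa/2}\sigma_ms_m\ge cS_\kappa. \tag{4.7}
$$

Fix a finite sparse set $\mathcal M$. To each $m\in\mathcal M$ attach the *octaves* $i$ with $2^{m-1}\le i<2^m$. To octave $i$ attach the $2^i$ integer frequencies $j$ with $2^i<j\le2^{i+1}$. For a small $\epsilon\in(0,1)$ depending only on $d$, put

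$$
\gamma_i=\epsilon^2\sigma_m^2/(i2^i),\qquad q_i=2^{-i/2}.
$$

Let $w$ be the convolution of $1_{[0,1]^d}$ with a fixed smooth nonnegative function supported in $[0,\frac12]^d$, scaled so that $\int w^2=1$. Put $K(t)=\int w(v+t)w(v)\,dv$. Then $K^\dagger(0)>0$, and $K^\dagger(2\pi j\mathbf e)=0$ for every integer $j\ne0$.

For each frequency $j$ take a parameter $\theta_j\in[1,2]$ and define a stationary process $\zeta_j$. If $\kappa=1$, let

$$
\zeta_j(t)=(\theta_j\gamma_i)^{1/2}\int w(t-v)\big\{\cos(2\pi jt^{(1)})\,\mathcal W_j(dv)+\sin(2\pi jt^{(1)})\,\mathcal W_j'(dv)\big\},
$$

where $\mathcal W_j$ and $\mathcal W_j'$ are Gaussian white noises. If $\kappa=2$, let $\zeta_j$ be the sum of the *pulses*

$$
t\mapsto(2\gamma_i/q_i)^{1/2}\,w(t-v)\cos(2\pi jt^{(1)}+\alpha)
$$

over the points $(v,\alpha)$ of a Poisson process on $\mathbb R^d\times[0,2\pi)$ with intensity $\theta_jq_i\,dv\,d\alpha/(2\pi)$. In both cases $\zeta_j$ has mean 0 and covariance $\theta_j\gamma_iK(t)\cos(2\pi jt^{(1)})$.

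Let $\psi_m$ be the uniform density on the centred cube of side $\delta_m=h_m/4$. With further white noises $\mathcal W''_m$, and all sources of randomness independent, define

$$
\eta_m(t)=\epsilon\sigma_m\delta_m^{d/2}\int\psi_m(t-v)\,\mathcal W_m''(dv),\qquad
X_m=\eta_m+\psi_m*\sum_j\zeta_j,\qquad X=\sum_{m\in\mathcal M}X_m .
$$

The sum defining $X_m$ is over the frequencies attached to $m$. The process $\eta_m$ will play the part of measurement error when $\tau$ is small.

The range of dependence of $X$ is less than 2, and $X$ is Gaussian if $\kappa=1$. To check (B), we show that

$$
\|X_m(0)\|_4\le C\epsilon\sigma_m,\qquad
\|X_m(t)-X_m(0)\|_4\le C\epsilon\sigma_m\min\{1,(|t|/h_m)^{1/2}\}. \tag{4.8}
$$

The frequencies attached to $m$ are at most $2/h_m$. Over its octaves, $\sum_i2^i\gamma_i\le\epsilon^2\sigma_m^2$ and $\gamma_i/q_i\le\epsilon^2\sigma_m^2$. For the Gaussian terms, (4.8) follows by computing variances. For the Poisson terms, the increment of a pulse is at most $C(\gamma_i/q_i)^{1/2}\min(1,|t|/h_m)$, and it vanishes for $v$ outside a set of measure $C$. A centred Poisson sum of a function $g$ has fourth moment $3(\int g^2)^2+\int g^4$, with integrals taken against the intensity. This gives the required bounds for $\sum_j\zeta_j$, and convolution with $\psi_m$ does not increase them.

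By sparseness, $\sum_{m\in\mathcal M}\sigma_m\le3\phi(1)$, and the sum over those $m$ with $h_m\le|t|$ is at most $3\phi(|t|)$. If $h_m>|t|$, then (2.1) gives

$$
\sigma_m(|t|/h_m)^{1/2}\le\phi(|t|)(|t|/h_m)^{1/4},
$$

and these terms sum to at most $C\phi(|t|)$. Hence $X\in\mathcal C_\kappa(\phi)$ for all $\theta$, if $\epsilon$ is small enough.

*Step (ii): Reduction to Fisher information.* Because of the zeros of $K^\dagger$,

$$
\rho^\dagger(2\pi j\mathbf e)=\tfrac12K^\dagger(0)\,\psi_m^\dagger(2\pi j\mathbf e)^2\,\gamma_i\theta_j+(\text{a term free of }\theta).
$$

Since $j\delta_m\le\frac12$, we have $\psi_m^\dagger(2\pi j\mathbf e)\ge2/\pi$. The functions $\cos(2\pi jt^{(1)})$ are orthogonal on $[-2,2]^d$. By Bessel's inequality, any $\check\rho$ therefore yields estimators $\check\theta_j$ with

$$
\int(\check\rho-\rho)^2\ge c\sum_j\gamma_i^2(\check\theta_j-\theta_j)^2 .
$$

Condition on the design. Let $I_i$ bound the Fisher information about $\theta_j$, the other parameters being known, for all $\theta$ and all $j$ in octave $i$. Give the $\theta_j$ independent priors with density $2\sin^2(\pi\theta_j)$ on $[1,2]$. This density has information $4\pi^2$. By the van Trees inequality [Gill and Levit (1995)], the Bayes mean squared error for $\theta_j$ is at least $(I_i+4\pi^2)^{-1}$. Thus

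$$
\sup_\theta E\int(\check\rho-\rho)^2\ge c\,E\sum_i\frac{2^i\gamma_i^2}{I_i+1}, \tag{4.9}
$$

where the last expectation is over the design.

*Step (iii): Comparison with white noise.* For $z\in\mathbb Z^d$ let $n_z=\#\{a:|t_a-z|\le3\}$, so that $\sum_zn_z\le7^dn$. If $\tau=0$ we may delete repeated sites.

Fix $j$, with its $i$ and $m$. Removing from $X$ every component other than $\eta_m$ and $\psi_m*\zeta_j$ cannot decrease the information about $\theta_j$. The data then become $\mathsf P\zeta_j$ plus centred Gaussian noise with a nonsingular covariance matrix $\Gamma$. Writing $\psi_{(a)}=\psi_m(t_a-\cdot)$, we have

$$
(\mathsf Pg)_a=\int\psi_{(a)}g,\qquad
u^T\Gamma u=\tau^2\sum_au_a^2+\epsilon^2\sigma_m^2\delta_m^d\int\Big(\sum_au_a\psi_{(a)}\Big)^2 .
$$

Put $\bar\psi=\sum_a\psi_{(a)}$ and $\bar s^2=\tau^2+\epsilon^2\sigma_m^2$. Let $\nu$ be the measure with density $\bar\psi/\bar s^2$, and regard $\mathsf P$ as an operator on $L^2(\nu)$. Then

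$$
\|\mathsf P^*u\|^2=\bar s^2\int_{\bar\psi>0}\Big(\sum_au_a\psi_{(a)}\Big)^2\Big/\bar\psi .
$$

By the Cauchy–Schwarz inequality, the integral is at most $\sum_au_a^2$. It is also at most $\delta_m^d\int(\sum_au_a\psi_{(a)})^2$, because $\bar\psi\ge\delta_m^{-d}$ wherever $\bar\psi>0$. Hence $\Gamma-\mathsf P\mathsf P^*$ is positive semidefinite.

Let $\mathcal Y$ be an observation of $\zeta_j$ in standard Gaussian white noise on $L^2(\nu)$. The data can be generated by applying $\mathsf P$ to $\mathcal Y$ and adding independent noise. So $\mathcal Y$ is at least as informative as the data. Note also that

$$
\nu\big(z+[0,\tfrac52]^d\big)\le Cn_z/s_m^2. \tag{4.10}
$$

*Step (iv): The information when $\kappa=1$.* Put $y_z=\gamma_in_z/s_m^2$. We show that, for any $\beta\in(0,1)$, we may take

$$
I_i=C_\beta\sum_z\min(y_z^2,y_z^\beta), \tag{4.11}
$$

where $C_\beta$ depends only on $\beta$ and $d$.

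For a positive compact operator $\mathsf H$ with decreasing eigenvalues $\lambda_k(\mathsf H)$, put $\Psi(\mathsf H)=\sum_k\min\{1,\lambda_k(\mathsf H)\}^2$. Define $\mathsf G:L^2(\mathbb R^d)^2\to L^2(\nu)$ by

$$
\mathsf G(g,g')=(w*g)\cos(2\pi jt^{(1)})+(w*g')\sin(2\pi jt^{(1)}).
$$

The data have covariance $\Gamma+\theta_j\gamma_i\mathsf P\mathsf G\mathsf G^*\mathsf P^*$. Their information is $\frac12\sum_k\{\lambda_k/(1+\theta_j\lambda_k)\}^2$, where the $\lambda_k$ are the eigenvalues of $\gamma_i\Gamma^{-1/2}\mathsf P\mathsf G\mathsf G^*\mathsf P^*\Gamma^{-1/2}$. Since $\Gamma^{-1/2}\mathsf P$ is a contraction, this is at most $\Psi(\gamma_i\mathsf G^*\mathsf G)$.

Define operators $\mathsf H_z$ on $L^2(\mathbb R^d)$ by

$$
\langle g,\mathsf H_zg\rangle=\gamma_i\int_{z+[0,1)^d}(w*g)^2\,d\nu .
$$

As $\mathsf G(g,g')^2\le(w*g)^2+(w*g')^2$, the information is at most $2\Psi(\sum_z\mathsf H_z)$.

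Split $\mathbb Z^d$ into its $3^d$ residue classes modulo 3. Within a class the $\mathsf H_z$ act on orthogonal subspaces, so $\Psi$ is additive there. For $r$ positive operators, Weyl's inequality bounds the $\{r(k-1)+1\}$th eigenvalue of the sum by the sum of the $k$th eigenvalues. Taking $r=3^d$ gives

$$
\Psi\Big(\sum_z\mathsf H_z\Big)\le9^d\sum_z\Psi(\mathsf H_z).
$$

The function $w*g$ and each of its derivatives are bounded by constant multiples of $\|g\|_{L^2}$. Cut $z+[0,1)^d$ into $r^d$ equal cubes, where $r\ge1$ is now arbitrary. Require the Taylor polynomial of $w*g$ of degree $p-1$ to vanish at each centre. This imposes at most $C_pr^d$ linear conditions on $g$, under which $|w*g|\le C_pr^{-p}\|g\|_{L^2}$ on the cell.

By (4.10) and the minimax principle, $\lambda_k(\mathsf H_z)\le C_py_zk^{-2p/d}$. Choosing $2p/d\ge1/\beta$ and summing over $k$ gives $\Psi(\mathsf H_z)\le C_\beta\min(y_z^2,y_z^\beta)$. This proves (4.11).

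*Step (v): The information when $\kappa=2$.* With $y_z$ as before, we show that we may take

$$
I_i=3^d\sum_z\min\big[q_i,\ q_i^2\{\exp(Cy_z/q_i)-1\}\big]. \tag{4.12}
$$

Let $\mathcal N_z$ count the Poisson points with $v\in z+[0,1)^d$. Their pulses are supported in $z+[0,\frac52]^d$, so only the finitely many $z$ with $n_z>0$ matter. The score of $\mathcal Y$ is the conditional expectation, given $\mathcal Y$, of $\sum_z(\mathcal N_z-\theta_jq_i)/\theta_j$.

Split this sum into residue classes modulo 3, at the cost of a factor $3^d$ in the second moment. For one class, condition also on the pulses of all other classes. This cannot reduce the second moment. After those pulses are subtracted, the observations $\mathcal Y_z$ on the disjoint cubes $z+[0,\frac52]^d$ of the class form independent experiments. The information is therefore at most

$$
3^d\theta_j^{-2}\sum_z\operatorname{var}F_z,\qquad F_z=F_z(\mathcal Y_z)=E(\mathcal N_z\mid\mathcal Y_z).
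$$

Clearly $\operatorname{var}F_z\le\operatorname{var}\mathcal N_z=\theta_jq_i$.

For a second bound, let $g$ be one further independent pulse from cell $z$. Size-biasing a Poisson variable adds 1 to it, so

$$
\operatorname{var}F_z=\operatorname{cov}(\mathcal N_z,F_z)=\theta_jq_i\,E\{F_z(\mathcal Y_z+g)-F_z(\mathcal Y_z)\}.
$$

For fixed $g$, shifting the white noise by $g$ has a likelihood ratio with mean 1 and variance $\exp(\int g^2d\nu)-1$. By (4.10), $\int g^2d\nu\le Cy_z/q_i$. The Cauchy–Schwarz inequality now bounds the last expectation by $(\operatorname{var}F_z)^{1/2}\{\exp(Cy_z/q_i)-1\}^{1/2}$. Hence

$$
\operatorname{var}F_z\le\theta_j^2q_i^2\{\exp(Cy_z/q_i)-1\},
$$

and (4.12) follows.

*Step (vi): Completion.* Put $\omega_i=i^{\kappa-1}s_m^2/\gamma_i$. We claim that every design satisfies

$$
\sum_i\omega_iI_i\le Cn. \tag{4.13}
$$

Let $u_i=\omega_i$ if $\kappa=1$, and $u_i=q_i\omega_i$ if $\kappa=2$. Since $s_m/\sigma_m$ is nondecreasing in $m$, in both cases $u_{i'}\ge2^{(i'-i)/2}u_i$ for $i'>i$.

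If $\kappa=1$, then (4.11) with $\beta=\frac12$ gives

$$
\sum_i\omega_iI_i\le C\sum_{z:\,n_z>0}n_z\sum_i\min\{n_z/u_i,\ (u_i/n_z)^{1/2}\}\le C\sum_zn_z .
$$

If $\kappa=2$, then $y_z/q_i=in_z/u_i$. For $n_z\le cu_i$ with $c$ small, we have

$$
q_i\{\exp(Cy_z/q_i)-1\}\le Ci2^{-i/4}n_z/u_i .
$$

So (4.12) gives

$$
\sum_i\omega_iI_i\le C\sum_z\sum_i\big\{u_i1(cu_i<n_z)+i2^{-i/4}n_z\big\}\le C\sum_zn_z .
$$

This proves (4.13).

Finally, $2^i\gamma_i^2\omega_i=\epsilon^2\sigma_m^2s_m^2i^{\kappa-2}$. By the Cauchy–Schwarz inequality and (4.13),

$$
\sum_i\frac{2^i\gamma_i^2}{I_i+1}
\ge\frac{\{\sum_i(2^i\gamma_i^2\omega_i)^{1/2}\}^2}{\sum_i\omega_i(I_i+1)}
\ge\frac{c\,(\sum_{m\in\mathcal M}2^{m\kappa/2}\sigma_ms_m)^2}{Cn+\sum_i\omega_i}.
$$

The right-hand side does not depend on the design. Insert it in (4.9), let $n\to\infty$, and then let $\mathcal M$ increase to $\mathcal M^*$. The theorem follows from (4.7) and (2.2). □

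### 4.3. Proof of Corollary 3.1

When $\tau>0$, $J_1$ is finite exactly when

$$
\int_0^1\phi(t)\,t^{-1}\{\log(e/t)\}^{-1/2}\,dt<\infty. \tag{4.14}
$$

We use two classical results. A Gaussian process whose increments have standard deviation at most a nondecreasing $\phi$ satisfying (4.14) has a continuous version [Fernique (1964), Dudley (1967)]. Conversely, suppose that the increments of a stationary Gaussian process on the line have a nondecreasing standard deviation for which the integral (4.14) diverges. Then the process has no continuous version [Marcus and Shepp (1970)].

If $J_1<\infty$, the first result applies to every member of $\mathcal C_1(\phi)$.

If $J_1=\infty$, then $\sum_{m\in\mathcal M^*}2^{m/2}\sigma_m=\infty$ by (4.7). The series $X=\sum_{m\in\mathcal M^*}\eta_m$ converges in mean square. By Step (i) of Section 4.2, a measurable version of it lies in $\mathcal C_1(\phi)$. Along the first axis its increments have variance

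$$
2\epsilon^2\sum_{m\in\mathcal M^*}\sigma_m^2\min(1,t/\delta_m).
$$

This is nondecreasing in $t$, and at least $\epsilon^2\sigma_m^2$ on $[h_m,h_{m-1}]$ for each $m\in\mathcal M^*$. The corresponding integral diverges, so $X$ has no continuous version. Now apply Theorem 3.2. □

### 4.4. Proof of Theorem 3.3

Here constants may also depend on $\phi$, $\delta$ and the density of the $U_a$. Put $v=\min\{n,\max(1,\lambda)^d\}$. For either design,

$$
\#\{z:n_z>0\}\le Cv,\qquad E\sum_zn_z^2\le Cn^2/v .
$$

Apply (4.9) and (4.11) with a one-point set $\mathcal M$, and keep a single octave $i$. Note that $\gamma_i/s_m^2\le2^{-i}$. By Jensen's inequality, the risk is at least $c2^i\gamma_i^2/(EI_i+1)$.

If $v\le n^{2/3}$, take $i=1$ and $\beta<\delta$. Then $I_1\le Cvn^\beta$, and the risk is at least $cn^{-2/3-\beta}$.

If $v>n^{2/3}$, choose $i$ with $n^{2/3}\le2^i<2n^{2/3}$. Then $EI_i\le C4^{-i}n^2/v\le C$. Also $h_m\ge2^{1-2i}\ge\frac12n^{-4/3}$. So the risk is at least

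$$
c2^i\gamma_i^2\ge c\,\phi\big(\tfrac12n^{-4/3}\big)^4\,n^{-2/3}(\log n)^{-2}.
$$

Both bounds exceed $n^{-2/3-\delta}$ for large $n$. □
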